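\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\mathrm e}
\newcommand{\bA}{\mathbf A}
\newcommand{\bn}{\mathbf n}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}

\title{Chi-Square Bounds without Additive Error for the\\
Log-Likelihood Ratio of a Discrete Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Lambda_n$ be the log-likelihood ratio statistic of $n$ i.i.d.\ samples from a distribution $\theta$ on $r+1$ letters. Molavipour, Bassi and Skoglund placed its distribution function between two shifted $\chi^2_r$ distribution functions, up to an additive error of order $1/\sqrt n$. We remove the additive error and reduce the shift. For $r\ge5$, the shift at the point $a$ is $CB(1+a/r)$, where $B=\sum_j1/(n\theta_j)$ and $C$ is an absolute constant. One inequality holds for all $n$, $r$, $\theta$ and $a$, and the other whenever the shift is at most $r$. The factor $B$ has the optimal order for every distribution whose expected counts exceed an absolute constant, and the bound is false for each $r\le4$, where we prove a version with a larger shift. As a consequence, $\chi^2$ tail probabilities have a small relative error, uniformly in the alphabet size. For a fixed $\theta$ with $r\ge5$, this error is $O((1+a)/n)$ up to thresholds proportional to $n$.
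\end{abstract}

\section{Introduction}

Wilks' theorem \cite{Wilks} is the usual basis for calibrating a likelihood ratio test. Suppose that $n$ i.i.d.\ samples are drawn from a probability mass function (pmf) $\theta$ with $r$ free parameters, and let $L_n$ be the log-likelihood. The theorem says that the log-likelihood ratio (LLR)
\[
\Lambda_n=2\Big[\max_{\theta'}L_n(\theta')-L_n(\theta)\Big]
\]
has a distribution function $P_n^*(a)$ which tends to the $\chi^2_r$ distribution function $F(r,a)$. Molavipour, Bassi and Skoglund \cite[Thm.~1]{MBS} proved a finite-sample version of the form
\begin{equation}\label{eq:old}
F(r,a-\Delta_-)-\mu\le P_n^*(a)\le F(r,a+\Delta_+)+\mu .
\end{equation}
Their constants are explicit. For fixed $a$, the shifts $\Delta_\pm$ and the error $\mu$ are at best of order $1/\sqrt n$, and the condition given for growing alphabets is $r^6/n\to0$. The bound cannot resolve probabilities smaller than $\mu$.

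Faster rates are known for fixed $\theta$. The expansions of Yarnold \cite{Yarnold} and of Siotani and Fujikoshi \cite{SF} connect the question with counting lattice points. Ulyanov and Zubov \cite{UZ} obtained the absolute error $O(n^{-1+6/(7r+4)})$ for $3\le r\le7$ and $O(n^{-1+5/(6r+2)})$ for $r\ge8$, and the case $r=2$ is treated in \cite{AZU}. For Pearson's statistic, which is a quadratic form, G\"otze and Ulyanov \cite{GU} reached $O(1/n)$ when $r\ge5$, using G\"otze's theorem on ellipsoids \cite{Gotze}. Puchkin and Ulyanov \cite{PU} survey these results and explain that the cubic term of the LLR prevents the use of that theorem; they obtain nearly $1/n$ for a randomized statistic. Stein's method gives explicit bounds for smooth test functions \cite{AR,Gaunt}.

Less is known about small probabilities. For two letters, the inequalities of Zubkov and Serov \cite{ZS} have no additive error, and Harremo\"es and Tusn\'ady \cite{HT} asked what can be said for larger alphabets. Concentration inequalities such as \cite{Agrawal} hold for every alphabet, but they are one-sided and do not match the $\chi^2_r$ tail. Kallenberg \cite{Kallenberg} and Mirakhmedov \cite{Mirakhmedov} give asymptotic large deviation results under growth conditions on the alphabet. For quadratic forms in a fixed dimension $r\ge5$, Fang, Liu and Shao \cite{FLS} prove the relative error $O((1+a^3)/n)$ for $a\le cn^{1/3}$.

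Our main contribution is to prove \eqref{eq:old} with $\mu=0$ and, for $r\ge5$, with a shift of order $(1+a/r)\sum_j1/(n\theta_j)$. The constant does not depend on $n$, $r$ or $\theta$. The proof has two parts. First, we extend the optimal lattice point estimate for ellipsoids to smoothly perturbed ellipsoids, which settles alphabets of bounded size. Second, we express that result as a stochastic ordering which survives the addition of further letters, and so obtain constants that do not grow with $r$.

Section~\ref{sec:prel} introduces the model and the laws with which $\Lambda_n$ is compared. Section~\ref{sec:main} states the theorems and their consequences, Section~\ref{sec:proof} proves the theorems, and Section~\ref{sec:disc} discusses their scope. The longer proofs of lemmas are in the appendices.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

We write $W_d$ for a $\chi^2_d$ variable, $f_d$ for its density, and $\bar F=1-F$, with $F(d,a)=0$ for $a\le0$. The relation $X\preceq Y$ means that $\Pr\{X>t\}\le\Pr\{Y>t\}$ for all $t$. It holds, in particular, when the ratio of the density of $Y$ to that of $X$ is nondecreasing. The letters $c,C$ denote positive constants that may change between occurrences. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ for $x\lesssim y\lesssim x$. Constants are absolute unless stated otherwise.

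\subsection{Model Definition}

Let $k=r+1$ and let $\theta=(\theta_1,\dots,\theta_k)$ be the true pmf, with $\theta_{\min}=\min_j\theta_j>0$. Let $N_j$ be the number of occurrences of the letter $j$, and put
\[
\lambda_j=n\theta_j,\qquad B=\sum_{j=1}^k\frac1{\lambda_j}.
\]
The Cauchy--Schwarz inequality gives $nB\ge k^2$. The likelihood is maximized by the empirical pmf, so
\begin{equation}\label{eq:LLR}
\Lambda_n=2\sum_{j=1}^kN_j\log\frac{N_j}{\lambda_j}
=\sum_{j=1}^k\lambda_j\,\ell\Big(\frac{N_j}{\lambda_j}-1\Big),
\qquad \ell(z)=2(1+z)\log(1+z)-2z\ge0 .
\end{equation}
The LLR of an empty sample is $0$. We use the chain rule for relative entropy, as Agrawal \cite{Agrawal} does for concentration inequalities.

\begin{lemma}\label{lem:chain}
Let $I$ be a set of letters, $S=\sum_{j\in I}N_j$ and $s=\E S$. Then $\Lambda_n=\Lambda'+\Lambda''$, where $\Lambda'$ is the LLR of the model in which $I$ is merged into one letter. Given the counts of that model, $\Lambda''$ is the LLR of $S$ samples from the pmf $(\lambda_j/s)_{j\in I}$.
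\end{lemma}

\begin{proof}
For $j\in I$, write $N_j/\lambda_j=(S/s)\cdot N_j/(S\lambda_j/s)$ in \eqref{eq:LLR}. The conditional law of $(N_j)_{j\in I}$ is multinomial.
\end{proof}

\subsection{Comparison Laws}

Let $d\ge5$, and let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_\nu$, where $\nu=d/2-1$. Define
\begin{equation}\label{eq:Phi}
\Phi_d(x)=\sum_{i\ge0}\frac{\Gamma(d/2)\,x^i}{4^i\,i!\,\Gamma(d/2+i)}=\prod_{i\ge1}\Big(1+\frac{x}{j_i^2}\Big).
\end{equation}
The product formula and the bounds $\nu(\nu+2)<j_1^2<2(\nu+1)(\nu+3)$ are classical \cite[Ch.~15]{Watson}. Thus $d^2/5\le j_1^2\le d^2$.

For $\delta\in\R$, let $Y_d(\delta)$ have density proportional to
\[
f_d(t)\,\Phi_d(\delta t)\,\one\{\delta t>-j_1^2\}.
\]
For $\delta\ge0$, this is the noncentral $\chi^2_d$ law with noncentrality $\delta$. For $\delta<0$, it is a bounded variable which plays the role of a $\chi^2_d$ with negative noncentrality.

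\begin{lemma}\label{lem:Y}
Let $d,d'\ge5$ and $\delta,\delta'>0$.
\begin{enumerate}
\item[(a)] $Y_d(x)\preceq Y_d(x')$ for all real $x\le x'$.
\item[(b)] For independent summands, $Y_d(\delta)+Y_{d'}(\delta')$ has the law of $Y_{d+d'}(\delta+\delta')$, and
$Y_{d+d'}(-\delta-\delta')\preceq Y_d(-\delta)+Y_{d'}(-\delta')$.
\item[(c)] If $\delta<d$, then $Y_d(\delta)\preceq W_d/(1-\delta/d)$. For every $\delta$, we have $Y_d(-\delta)\preceq W_d/(1+\delta/d)$ and $Y_d(-\delta)\le d^2/\delta$. With $T=d^2/(10\delta)$,
\[
\Pr\{Y_d(-\delta)\le t\}\le\frac{F(d,(1+2\delta/d)t)}{F(d,T)}\qquad(0\le t\le T).
\]
\item[(d)] For every $A\ge1$ there is $K_1$, depending only on $A$, such that $Y=Y_d(\delta)$ satisfies
\[
Y+A\min\{d,\delta Y/d\}\preceq Y_d(K_1\delta)+K_1\delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:Y}.
\end{proof}

\section{Main Results}\label{sec:main}

Put $P_n^*(a)=\Pr\{\Lambda_n\le a\}$. The bounds below are continuous in $a$, so they also hold for $\Pr\{\Lambda_n<a\}$, which is the quantity used in \cite{MBS}. The exponents $\gamma_r$ are listed in Table~\ref{tab}. When $r=4$, constants may depend on the choice of $\gamma_4$.

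\begin{table}[ht]
\centering
\caption{Exponents in Theorem~\ref{thm:main}}\label{tab}
\begin{tabular}{cccccc}
\toprule
$r$&$1$&$2$&$3$&$4$&$\ge5$\\
\midrule
$\gamma_r$&$1/2$&$1/3$&$1/4$&any fixed number in $(1/12,1/2]$&$0$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:main}
There is a constant $C$ with the following property. For any $n\ge1$, $r\ge1$, $\theta$ and $a>0$, let
\[
\Delta=CB\Big(1+\frac ar+\Big(\frac aB\Big)^{\gamma_r}\Big).
\]
If $\Delta\le r$, then
\begin{equation}\label{eq:main}
F(r,a-\Delta)\le P_n^*(a)\le F(r,a+\Delta).
\end{equation}
For $r\ge5$, we have $\Delta=CB(2+a/r)$, and the left inequality holds without the condition $\Delta\le r$.
\end{theorem}

Some condition is needed for the right inequality, because $\Lambda_n$ is bounded. For the uniform pmf with $r\ge5$, the condition holds whenever $r+a\le cn$. When $r\ge5$, Theorem~\ref{thm:main} follows from a statement with no restriction on the parameters.

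\begin{theorem}\label{thm:order}
There is an absolute constant $K$ such that, for all $r\ge5$, $n\ge1$ and $\theta$,
\begin{equation}\label{eq:order}
Y_r(-KB)-KB\preceq\Lambda_n\preceq Y_r(KB)+KB .
\end{equation}
\end{theorem}

Both theorems are proved in Section~\ref{sec:proof}. We first record what they give for $p$-values and for the Kolmogorov distance $d_K=\sup_a|P_n^*(a)-F(r,a)|$.

\begin{corollary}\label{cor}
Let $r\ge5$ and $\varrho(a)=\frac Br\big(\sqrt r+(a-r)_+\big)$. If $\varrho(a)\le c$, then
\begin{equation}\label{eq:rel}
\left|\frac{\Pr\{\Lambda_n>a\}}{\bar F(r,a)}-1\right|\le C\varrho(a).
\end{equation}
Moreover, $d_K\lesssim B/\sqrt r$ for $r\ge5$, and $d_K\lesssim B^{1-\gamma_r}$ for $r\le4$.
\end{corollary}

\begin{proof}
The hazard rate $h=f_r/\bar F(r,\cdot)$ increases to $1/2$. For $t\ge r$, we have $-(\log f_r)'\le b:=(t-r+\sqrt r+2)/(2r)$ on $[t,t+\sqrt r]$. Hence $1/h(t)\ge\int_0^{\sqrt r}e^{-bx}dx\gtrsim1/b$. It follows that, for all $t$,
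\[
h(t)\lesssim\min\big\{1,(\sqrt r+(t-r)_+)/r\big\}.
\]
Since $\Delta\lesssim\sqrt r\,\varrho(a)$, we have $\Delta\le\sqrt r$ if $c$ is small. By \eqref{eq:main}, the logarithm of the ratio in \eqref{eq:rel} is at most $\Delta h(a+\Delta)$ in absolute value. This is $O(\varrho(a))$, as one sees by treating $a\le2r$ and $a>2r$ separately.

For the bound on $d_K$, we may assume $B/\sqrt r\le c$. Markov's inequality gives $\varrho(a)\bar F(r,a)\lesssim B/\sqrt r$. This proves the bound up to a point $a_1$ with $\varrho(a_1)=c$. It also shows that both tails at $a_1$ are $O(B/\sqrt r)$, which covers $a>a_1$. The case $r\le4$ is part of Lemma~\ref{lem:bounded}.
\end{proof}

Neither the factor $B$ nor the threshold $r=5$ can be improved.

\begin{proposition}[Optimality]\label{prop:opt}
There is an absolute constant $C_0$ for which the following hold.
\begin{enumerate}
\item[(a)] Let $n\theta_{\min}\ge C_0$. Then $\E\Lambda_n\ge r+B/10$. If $P_n^*(a)\ge F(r,a-\kappa B(1+a/r))$ for all $a$, then $\kappa\ge1/40$.
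\item[(b)] For each $r\le4$, Theorem~\ref{thm:main} is false with $\gamma_r=0$, whatever the constant $C$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Since $\ell^{(6)}>0$, we have $\ell(z)\ge z^2-z^3/3+z^4/6-z^5/10$ for $z\ge-1$. The central moments of $N_j$ of orders $2$ to $5$ are
\[
\lambda_j(1-\theta_j),\quad\lambda_j(1-\theta_j)(1-2\theta_j),\quad3\lambda_j^2(1-\theta_j)^2+O(\lambda_j),\quad O(\lambda_j^2).
\]
Substituting in \eqref{eq:LLR} and using $1/n\le B/4$, we get
\[
\E\Lambda_n\ge r+\frac{B-1/n}6-O\Big(\frac B{n\theta_{\min}}\Big)\ge r+\frac B{10}.
\]
If the stated inequality held with $0\le\kappa<1/40$, then $\Lambda_n\preceq(W_r+\kappa B)/(1-\kappa B/r)$. This would give $\E\Lambda_n\le r+4\kappa B$, a contradiction.

(b) Take $\lambda_1=\dots=\lambda_r=\lambda$ and $n=\lambda^2$, and let the integer $\lambda$ tend to infinity. Then $\lambda B\to r$. For fixed $y\in\Z^r$, the event $\{N_j=\lambda+y_j,\ j\le r\}$ has probability asymptotic to $(2\pi\lambda)^{-r/2}$, and on it $\lambda\Lambda_n\to|y|^2$. Suppose \eqref{eq:main} holds with $\gamma_r=0$, and apply it at $a=(m\pm\frac12)/\lambda$. In the limit, it shows that a positive integer $m$ has $O(m^{r/2-1})$ representations as a sum of $r$ squares. This is false for $r=1$. For $r=2,3,4$, summing over the remaining coordinates gives $O(m)$ representations as a sum of four squares. By Jacobi's formula, that number is $8\sum_{q\mid m}q$ for odd $m$, which is not $O(m)$.
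\end{proof}

\begin{proposition}[Growing alphabets]\label{prop:high}
If $r\ge5$ and $n\theta_{\min}$ exceeds a suitable absolute constant, then $d_K\asymp\min\{1,B/\sqrt r\}$. If also $\theta_{\min}\asymp1/r$, then $d_K\to0$ if and only if $r^{3/2}/n\to0$.
\end{proposition}

\begin{proof}
Only the lower bound remains. Couple $\Lambda_n$ and $W_r$ through their quantiles, and let $D=\Lambda_n-W_r$. As $B/r$ is small, the left inequality of \eqref{eq:main} gives $D\le CB(1+W_r/r)$. Hence $\E D_+^2\lesssim B^2$, while $\E D\ge B/10$. By the Paley--Zygmund inequality, $\Pr\{D\ge B/20\}\ge c_0$ for an absolute $c_0>0$. There is therefore a point $t$ with $c_0/3\le F(r,t)\le1-c_0/3$ and $\Pr\{\Lambda_n<t+B/20\}\le F(r,t)$. Since $f_r\gtrsim r^{-1/2}$ on $[t,t+\sqrt r]$, the claim follows.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:order}}\label{sec:proof}

We first treat $r\le50$. We then prove Theorem~\ref{thm:order} by induction on $r$, and finally convert it into upper and lower bounds on $P_n^*$.

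\subsection{Preliminaries}

The first lemma counts lattice points in a perturbed ellipsoid. For $\varepsilon=0$, $g=1$ and $d\ge5$, it is G\"otze's theorem \cite{Gotze}.

\begin{lemma}\label{lem:lattice}
Let $R\ge1$, $0\le\varepsilon\le1$ and $y_0\in\R^d$. Let $\psi$ and $g\ge0$ be smooth on $\{u\in\R^d:|u|\le4\}$, with $\psi(0)=0$, $\nabla\psi(0)=0$ and
\[
I\le\nabla^2\psi\le M_2I,\qquad|\partial^\alpha\psi|\le M_{|\alpha|}\,\varepsilon\quad(|\alpha|\ge3),\qquad|\partial^\alpha g|\le M_{|\alpha|}\quad(|\alpha|\ge0).
\]
Then, with a constant depending only on $d$, $\gamma_d$ and the $M_i$,
\[
\bigg|R^{-d}\sum_{y\in y_0+\Z^d,\ \psi(y/R)\le1}g(y/R)-\int_{\psi\le1}g(u)\,du\bigg|\lesssim R^{-2+2\gamma_d}+\frac\varepsilon R .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:lattice}.
\end{proof}

The second lemma is crude, but it holds however small the expected counts are.

\begin{lemma}\label{lem:tail}
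Let $n\ge0$ and let $\theta$ be arbitrary.
\begin{enumerate}
\item[(a)] If $r\le50$, then $\Pr\{\Lambda_n>a\}\lesssim(1+a)^{r/2}e^{-a/2}$ for $a\ge0$.
\item[(b)] If $r\ge5$, then $\Lambda_n\preceq W_r+C_1r$ for an absolute constant $C_1\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:tail}.
\end{proof}

Together they give the following bound, which already contains Theorem~\ref{thm:main} for $r\le4$.

\begin{lemma}\label{lem:bounded}
Let $r\le50$. If $B(1+a)\le c$, then \eqref{eq:main} holds with $\Delta=C(B+Ba+B^{1-\gamma_r}a^{\gamma_r})$. Also, $d_K\lesssim B^{1-\gamma_r}$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:bounded}.
\end{proof}

\subsection{The Ordering for $5\le r\le50$}\label{sec:base}

We show that \eqref{eq:order} holds in this range with some constant $K_0\ge1$. By Lemma~\ref{lem:Y}(a), it then holds with every larger constant.

If $B(1+t)$ is sufficiently small, Lemma~\ref{lem:bounded} gives $P_n^*(t+CB(1+t))\ge F(r,t)$. For the other values of $t$, we use Lemma~\ref{lem:tail}(b). Together these give
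\[
\Lambda_n\preceq W_r+C\min\{1,BW_r\}+CB .
\]
The right side is increasing in $W_r$, and $W_r\preceq Y_r(B)$. Lemma~\ref{lem:Y}(d) now gives the right half of \eqref{eq:order}.

For the left half, put $\delta=K_0B$ and recall that $Y_r(-\delta)\le r^2/\delta$. There is nothing to prove if $\delta\ge r$. Otherwise, it suffices to compare the distribution functions at $0\le a\le r^2/\delta$. There $B(1+a)\le2550/K_0$. For large $K_0$, Lemmas~\ref{lem:bounded} and~\ref{lem:Y}(c) give
\[
P_n^*(a)\le F(r,a+CB(1+a))\le F\big(r,(1+\delta/r)(a+\delta)\big)\le\Pr\{Y_r(-\delta)-\delta\le a\}.
\]

\subsection{Induction on the Alphabet Size}

Let $r>50$. Assume \eqref{eq:order} for all smaller $r\ge5$, all $n$ and all $\theta$, with a constant $K\ge8K_0$ to be fixed below.

Order the letters so that $\theta_1\ge\dots\ge\theta_k$. Write $k=k_0+5m$ with $k/8\le k_0\le k/4$. For $0\le v\le m$, put
\[
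k_v=k_0+5v,\qquad S_v=N_1+\dots+N_{k_v},\qquad s_v=\E S_v\ge n/8 .
\]
Repeated use of Lemma~\ref{lem:chain} gives $\Lambda_n=\sum_{v=0}^m\Lambda^{(v)}$. For $v\ge1$, the term $\Lambda^{(v)}$ is the LLR of the six counts $(S_{v-1},N_{k_{v-1}+1},\dots,N_{k_v})$ given their sum $S_v$. The term $\Lambda^{(0)}$ is the LLR of the first $k_0$ counts given $S_0$. In the $v$th conditional model, the parameter $B$ equals $(s_v/S_v)B_v$, where
\[
B_0=\sum_{j\le k_0}\frac1{\lambda_j},\qquad B_v=\frac1{s_{v-1}}+\sum_{k_{v-1}<j\le k_v}\frac1{\lambda_j}\quad(v\ge1).
\]
The ordering of the letters implies $B_0\le B/4$ and $3B/4\le\sum_{v\ge1}B_v\le2B$. Set
\[
\delta_0=KB/2,\qquad\delta_v=2K_0B_v\quad(v\ge1),\qquad\delta=\sum_{v\ge1}\delta_v\in[B,4K_0B].
\]

We reveal the counts in the order $v=m,m-1,\dots,0$ and use conditional quantile transforms, as in \cite{KMT}. On an enlarged probability space, there are independent uniform variables $U_v$ such that $\Lambda^{(v)}$ is the $U_v$-quantile of its conditional law given the earlier steps. Let $Y_v^\pm$ be the $U_v$-quantile of $Y_{d_v}(\pm\delta_v)$, where $d_0=k_0-1$ and $d_v=5$ for $v\ge1$. These variables are independent for different $v$.

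Call step $v$ \emph{good} if $S_v\ge s_v/2$, and \emph{bad} otherwise. This is decided by the earlier steps. At a good step, Section~\ref{sec:base} (for $v\ge1$) or the induction hypothesis (for $v=0$) gives
\begin{equation}\label{eq:good}
Y_v^--\delta_v\le\Lambda^{(v)}\le Y_v^++\delta_v .
\end{equation}
At every step, Lemma~\ref{lem:tail}(b) gives $\Lambda^{(v)}\le Y_v^++C_1d_v$.

Suppose that some step is bad, and let $v$ be the largest bad index. Then $v<m$, and $\sum_{u>v}\Lambda^{(u)}$ is the LLR obtained by merging the first $k_v$ letters. By \eqref{eq:LLR},
\begin{equation}\label{eq:bad}
\sum_{u>v}\Lambda^{(u)}\ge s_v\,\ell(-1/2)\ge\frac n{30}\ge\frac{r^2}{30B}.
\end{equation}
Thus a bad step occurs only after the good steps have made the statistic large.

\emph{The left half of \eqref{eq:order}.} We have $\delta_0+\delta\le KB$, so \eqref{eq:good} and \eqref{eq:bad} give
\[
\Lambda_n\ge\min\Big\{\sum_{v=0}^mY_v^-,\ \frac{r^2}{30B}\Big\}-KB .
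\]
By Lemma~\ref{lem:Y}(a,b), $Y_r(-KB)\preceq\sum_vY_v^-$. By Lemma~\ref{lem:Y}(c), $Y_r(-KB)\le r^2/(30B)$ if $K\ge30$. This proves the left half.

\emph{The right half of \eqref{eq:order}.} Let $d=5m$, so that $d\le r\le2d$. The sum $Y=\sum_{v\ge1}Y_v^+$ has the law of $Y_d(\delta)$. If some step is bad, then $Y+\delta\ge r^2/(30B)$ by \eqref{eq:good} and \eqref{eq:bad}. Hence
\[
\Lambda_n\le Y+Y_0^++\delta+\delta_0+C_1r\,\one\{Y+\delta\ge r^2/(30B)\}.
\]
Put $A=30C_1$. Since $B\le\delta$, the last term is at most
\[
A\min\{d,\delta(Y+\delta)/d\}\le A\min\{d,\delta Y/d\}+A\delta .
\]
As $Y_0^+$ is independent of $Y$, Lemma~\ref{lem:Y}(d,b) gives
\[
\Lambda_n\preceq Y_r(K_1\delta+KB/2)+(1+A+K_1)\delta+KB/2 .
\]
The constants $A$ and $K_1$ do not depend on $K$. The choice $K=8K_0(1+A+K_1)$ therefore completes the induction, and Theorem~\ref{thm:order} is proved.

\subsection{Upper Bound on $P_n^*$}

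Let $r\ge5$ and take $C\ge1000K$ in Theorem~\ref{thm:main}. Put
\[
\delta=KB,\qquad T=\frac{r^2}{10\delta},\qquad a'=\Big(1+\frac{2\delta}r\Big)(a+\delta).
\]
The condition $\Delta\le r$ gives $T\ge100(2r+a)$ and $a'+\delta\le a+\Delta\le T/2$. By Theorem~\ref{thm:order} and Lemma~\ref{lem:Y}(c),
\[
P_n^*(a)\le\Pr\{Y_r(-\delta)\le a+\delta\}\le F(r,a')/F(r,T).
\]
It remains to absorb the denominator. We have $(\log f_r)'\le-1/4$ on $[2r,\infty)$, and $T\ge1000$. Hence
\[
-\log F(r,T)\le2\bar F(r,T)\le8f_r(T)\le8e^{-T/8}f_r(T/2)\le\delta f_r(T/2).
\]
Since $F(r,\cdot)$ is log-concave, its logarithmic derivative is at least $f_r(T/2)$ on $(0,T/2]$. The last display is thus at most $\log F(r,a'+\delta)-\log F(r,a')$. It follows that $P_n^*(a)\le F(r,a'+\delta)\le F(r,a+\Delta)$.

\subsection{Lower Bound on $P_n^*$}

Keep $\delta=KB$. If $\delta\ge r$, then $a-\Delta<0$ and the bound is trivial. Otherwise, Theorem~\ref{thm:order} and Lemma~\ref{lem:Y}(c) give
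\[
P_n^*(a)\ge F\big(r,(1-\delta/r)(a-\delta)\big)\ge F(r,a-\Delta).
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Discussion and Final Remarks}\label{sec:disc}

\subsection{Comparison with Earlier Bounds}

For fixed $\theta$ and $r\ge5$, Corollary~\ref{cor} gives the relative error $O((1+a)/n)$ for $a\le c(\theta)n$. The $\chi^2$ tail approximation is therefore valid for all $a=o(n)$. This range cannot be extended to all $a=O(n)$, because $\Lambda_n\le2n\log(1/\theta_{\min})$. For general quadratic forms, the optimal range is only $a=o(n^{1/3})$ \cite{FLS}. The corollary also improves the absolute error in \cite{UZ} to the exact order $1/n$.

The form of the shift agrees with the Bartlett factor $1+(B-1/n)/(6r)$ of Williams \cite{Williams}. The threshold $r^{3/2}/n\to0$ in Proposition~\ref{prop:high} is the one suggested by the central limit theorem of Morris \cite{Morris}. It also appears for exponential families \cite{Portnoy} and in logistic regression \cite{CPZ}.

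\subsection{Alphabets with at Most Five Letters}

For $r=4$ and fixed $\theta$, we obtain $d_K=O(n^{-11/12+\epsilon})$ for every $\epsilon>0$, against $O(n^{-13/16})$ in \cite{UZ}. For $r=1$, the order $n^{-1/2}$ is that of the largest atom. For $r=2,3$, our bounds are uniform in $\theta$ and have no additive error, but our exponents $2/3$ and $3/4$ for $d_K$ are slightly below the exponents $50/73$ and $19/25$ known for fixed $\theta$ \cite{AZU,UZ}. We do not know the best values of $\gamma_2$, $\gamma_3$ and $\gamma_4$.

\subsection{Conclusion}

With six or more letters, the single quantity $B$ controls the displacement of the quantiles of $\Lambda_n$ from those of $\chi^2_r$, both in the center and in the tails. Unlike the constants in \cite{MBS}, ours have not been evaluated numerically. Finding a usable value of $K$ in Theorem~\ref{thm:order} would give a noncentral $\chi^2$ calibration that is valid at every sample size.

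\appendix

\section{Proof of Lemma \ref{lem:Y}}\label{app:Y}

The series in \eqref{eq:Phi} satisfies $4x\Phi_d''+2d\Phi_d'=\Phi_d$. The function
\[
G(x)=\frac{\Phi_d'(x)}{\Phi_d(x)}=\sum_i\frac1{j_i^2+x}\qquad(x>-j_1^2)
\]
is decreasing, with $G(0)=1/(2d)$. Also, $G(x)\le1/d$ for $x\ge-j_1^2/2$.

\emph{(a)} The derivative of $\log\Phi_d(xt)$ in $t$ is $\sum_ix/(j_i^2+xt)$, which increases with $x$. The support also increases with $x$. The ratio of the densities is therefore monotone.

\emph{(b)} The first claim is the additivity of noncentral $\chi^2$ laws. For the second, define on $\R^d$
\[
h_{d,\delta}(y)=\Phi_d(-\delta|y|^2)\,\one\{\delta|y|^2<j_1^2\}.
\]
Then $Y_d(-\delta)$ is the squared norm of a vector with density proportional to $h_{d,\delta}(y)e^{-|y|^2/2}$. Write $\mathcal L$ for the Laplacian. Inside its ball, $h_{d,\delta}$ is positive and solves $(\mathcal L+\delta)h=0$, and it vanishes on the boundary. Hence $(\mathcal L+\delta)h_{d,\delta}$ is a nonnegative measure on the boundary sphere.

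Put $D=d+d'$ and $h=h_{D,\delta+\delta'}$. Let $\bar h$ be the spherical average of $h_{d,\delta}(y)h_{d',\delta'}(y')$ on $\R^D$. It is Lipschitz, it is smooth near $0$, and $(\mathcal L+\delta+\delta')\bar h\ge0$ as a distribution. In terms of the radius $\rho$, on the interval where $h>0$,
\[
\big(\rho^{D-1}(\bar h'h-\bar hh')\big)'=\rho^{D-1}h\,(\mathcal L+\delta+\delta')\bar h\ge0 .
\]
The expression being differentiated vanishes at $0$, so $\bar h/h$ is nondecreasing. The sum $Y_d(-\delta)+Y_{d'}(-\delta')$ has density proportional to $f_D(t)\bar h(\sqrt t)$, which proves the claim.

\emph{(c)} The density of $W_d/(1+2b)$ is proportional to $f_d(t)e^{-bt}$. The two orderings follow from $G(\delta t)\le1/(2d)\le G(-\delta t)$, and the almost sure bound follows from $j_1^2\le d^2$. On $[0,T]$ we have $G(-\delta t)\le1/d$. So when both variables are conditioned to lie in $[0,T]$, the variable $Y_d(-\delta)$ dominates $W_d/(1+2\delta/d)$. This gives
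\[
\Pr\{Y_d(-\delta)\le t\}\le\Pr\{Y_d(-\delta)\le t\mid Y_d(-\delta)\le T\}\le\frac{F(d,(1+2\delta/d)t)}{F(d,T)} .
\]

\emph{(d)} If $\delta\ge d$, the added term is at most $A\delta$, and (a) suffices. Let $\delta<d$. The differential equation gives $4x(G'+G^2)+2dG=1$, and $-G\le xG'\le0$ for $x\ge0$. Hence $4xG^2+(2d-4)G\le1\le4xG^2+2dG$, and so
\begin{equation}\label{eq:G}
G(x)\asymp\frac1{d+\sqrt x}\qquad(x\ge0).
\end{equation}
Put $t_0=d^2/\delta>d$, $b(t)=2Ad/(t+t_0)$ and $\Theta(t)=t(1+b(t))$. Then
\[
t+A\min\{d,\delta t/d\}\le\Theta(t)\le3At,\quad1\le\Theta'\le1+b,\quad|b'|\le b/d,\quad|\Theta''|\le2b/d .
\]
It suffices to show that $Y\preceq\Theta^{-1}(Y_d(K_1\delta))$. The ratio of the density of the second variable to that of $Y$ has logarithmic derivative
\[
-\frac{\Theta'-1}2+\Big(\frac d2-1\Big)\frac{b'}{1+b}+\frac{\Theta''}{\Theta'}-\delta G(\delta t)+\Theta'K_1\delta\,G(K_1\delta\Theta).
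\]
Let $z=\delta/(d+\sqrt{\delta t})$, so that $b\le4Az$. The first three terms sum to at least $-2b$. By \eqref{eq:G}, the fourth is at least $-Cz$, and the fifth is at least $c\sqrt{K_1/A}\,z$. The total is positive when $K_1$ is a large multiple of $A^3$.\qed

\section{Proof of Lemma \ref{lem:lattice}}\label{app:lattice}

Low frequencies are treated by the method of Hlawka \cite{Hlawka} and Herz \cite{Herz}. At higher frequencies, we cut the boundary into plates on which the phase is quadratic up to a bounded error. Local approximation of a boundary is familiar from the circle problem \cite{IM}. Bounding quadratic sums through the successive minima of a symplectic lattice is the approach of \cite{Gotze,BGHM}. The additional ingredient here is Lemma~\ref{lem:plate}, which exploits the thinness of the plates.

In this appendix and the next, constants may depend on $d$ and the $M_i$. We write $\e(x)=\exp(2\pi ix)$ and $\hat\kappa(\tau)=\int\kappa(x)\e(-\tau x)dx$. The exponent $M$ is fixed and may be taken arbitrarily large. The function $\chi:\R\to[0,1]$ is smooth and even, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$.

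\subsection{Smoothing}

We may assume that $R$ is large. For $d=1$, the claim is the error bound for a Riemann sum, so let $d\ge2$. The function $g\cdot(1-\chi(4\psi-4))\one\{\psi\le1\}$ is smooth. By Poisson summation, it contributes $O(R^{-M})$ to the error. We may therefore assume that $g$ is supported in $\{1/2\le\psi\le3/2\}$. On this set, $|u|<2$ and $|u|\asymp|\nabla\psi|\asymp1$.

Put $\varphi(y)=R^2\psi(y/R)$. Let $\nu$ and $\nu_0$ be the images under $\varphi$ of the counting measure on $y_0+\Z^d$ and of Lebesgue measure, both weighted by $R^{-d}g(y/R)$. The density of $\nu_0$ is $O(R^{-2})$. For a Schwartz function $\kappa$, let
\[
E(\kappa)=\sup_s\big|((\nu-\nu_0)*\kappa)((-\infty,s])\big|.
\]
Fix an even Schwartz probability density $\kappa_1$ with $\hat\kappa_1$ supported in $[-1,1]$, and put $\kappa_H(x)=\kappa_1(x/H)/H$. By Esseen's smoothing inequality, for any $H>0$ the error in the lemma is
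\begin{equation}\label{eq:esseen}
O\big(E(\kappa_H)+H/R^2\big).
\end{equation}

\subsection{Low Frequencies}

Suppose that $\|\kappa\|_1\lesssim1$ and that $\hat\kappa$ is supported in $[-\sigma,\sigma]$, where $1/R\le\sigma\le1$. We claim that
\begin{equation}\label{eq:low}
E(\kappa)\lesssim R^{-1}\sigma^{(d-1)/2}.
\end{equation}
Let $\mathcal K(x)=\int_{-\infty}^x\kappa$. By Poisson summation, it suffices to bound $\sum_{m\in\Z^d\setminus\{0\}}|I_m|$, where
\[
I_m=\int g(u)\,\mathcal K(s-R^2\psi(u))\,\e(-Rm\cdot u)\,du .
\]
The level surfaces of $\psi$ in the support of $g$ have principal curvatures $\asymp1$. The Fourier transform of $g\one\{\psi\le t\}$ at $\zeta$ is therefore $O(|\zeta|^{-(d+1)/2})$, uniformly in $t$; see \cite{Herz} and \cite[Ch.~VIII]{Stein}. Averaging against $\kappa$ gives $|I_m|\lesssim(R|m|)^{-(d+1)/2}$. Summing over $|m|\le CR\sigma$ gives the right side of \eqref{eq:low}.

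For $|m|>CR\sigma$, put $J_m(\tau)=\int g(u)\e(-\tau R^2\psi(u)-Rm\cdot u)du$. Then
\[
I_m=\mathcal K(s)J_m(0)+\int\hat\kappa(\tau)\e(\tau s)\frac{J_m(\tau)-J_m(0)}{2\pi i\tau}\,d\tau .
\]
For $|\tau|\le\sigma$, the phase of $J_m$ has gradient of size $\asymp R|m|$. Integration by parts shows that $J_m$ and $J_m'$ are $O((R|m|)^{-M})$. This proves \eqref{eq:low}.

For $d=2,3$, the lemma follows from \eqref{eq:esseen} and \eqref{eq:low} with $H=1/\sigma=R^{2/(d+1)}$.

\subsection{Decomposition into Plates}

Let $d\ge4$, $H=\max\{1,\varepsilon R\}$ and $\sigma_0=2R^{-2/3}$. Decompose $\hat\kappa_H$ by means of
\[
1=\chi(\tau/\sigma_0)+\sum_{\sigma=2^j\sigma_0,\ j\ge0}\big(\chi(\tau/(2\sigma))-\chi(\tau/\sigma)\big).
\]
By \eqref{eq:low}, the first piece contributes $O(R^{-2})$. The piece with index $\sigma$ vanishes unless $\sigma\le1/H$. It contributes
\[
E_\sigma=\sup_s\Big|\int\mathcal K_\sigma(s-x)\,(\nu-\nu_0)(dx)\Big|,\qquad\mathcal K_\sigma(x)=\int a_\sigma(\tau)\e(\tau x)\,d\tau,
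\]
where $a_\sigma$ is the piece divided by $2\pi i\tau$. Thus $a_\sigma$ is supported in $\sigma\le|\tau|\le4\sigma$, and its $i$th derivative is $O(\sigma^{-1-i})$. Consequently $|\mathcal K_\sigma(x)|\lesssim(1+\sigma|x|)^{-M}$. The contribution of $\nu_0$ is $O(R^{-M})$, because $\hat\nu_0(\tau)=J_0(\tau)=O((R^2|\tau|)^{-M})$.

Suppose that $w$ and $L$ satisfy
\begin{equation}\label{eq:adm}
\max\{L^2/R,\,2/\sigma\}\le w\le L\le R,\qquad\sigma\varepsilon L^3\le R .
\end{equation}
Since $\sigma Rw\ge R$, we may insert the factor $\chi((\varphi(y)-s)/(Rw))$ in the sum defining the contribution of $\nu$, with an error $O(R^{-M})$. We also insert a smooth partition of unity in $y/|y|$ at angular scale $L/R$. It has $O((R/L)^{d-1})$ members.

Consider one of the resulting weights, and a point $y_*$ in its support. The radial derivative of $\varphi$ is $\asymp R$, so the support has diameter $O(L)$. By Taylor's formula, its extent along $\bn=\nabla\varphi(y_*)/|\nabla\varphi(y_*)|$ is $O(w+L^2/R)=O(w)$. Let $\bA$ be the symmetric matrix with eigenvalue $w$ on $\bn$ and $L$ on $\bn^\perp$, and let $V=\det\bA=wL^{d-1}$.

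In the variable $z=\bA^{-1}(y-y_*)$, the weight has bounded support and bounded derivatives of every order. Here we use that $|\bA\nabla\varphi|\lesssim Rw+L^2\lesssim Rw$ on the support. The remainder in the second-order Taylor expansion of $\varphi$ at $y_*$ is $O(\varepsilon L^3/R)$, together with its $z$-derivatives. By \eqref{eq:adm}, it can be absorbed into the weight when $|\tau|\le4\sigma$. The sum of the weight against $\e(-\tau\varphi(y))$ thus has the form
\[
S(\tau)=\sum_{y\in y_0+\Z^d}b_\tau\big(\bA^{-1}(y-y_*)\big)\,\e\big(-\tfrac\tau2\,y\cdot Qy+\text{an affine function of }y\big).
\]
Here $Q=\nabla^2\varphi(y_*)$, and $b_\tau$ has uniformly bounded support and derivatives.

For $v=(h,m)\in\R^d\times\R^d$, define
\begin{equation}\label{eq:norm}
\xi=\tau Qh-m,\qquad\|v\|_\tau^2=|\bA^{-1}h|^2+|\bA\xi|^2,\qquad\cN(\tau)=\#\{v\in\Z^{2d}:\|v\|_\tau\le1/2\}.
\end{equation}
Expand $|S(\tau)|^2$ as a sum over pairs $(y+h,y)$, and apply Poisson summation in $y$. This gives
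\[
|S(\tau)|^2\lesssim V\sum_{v\in\Z^{2d}}(1+\|v\|_\tau)^{-M}\lesssim V\cN(\tau).
\]
For the last step, a ball of radius $\rho\ge1$ is covered by $O(\rho^{2d})$ balls of radius $1/4$, and each of these contains at most $\cN(\tau)$ integer vectors. Negative $\tau$ give the complex conjugate sums. Adding up the plates, we obtain
\begin{equation}\label{eq:block}
E_\sigma\lesssim\frac wR\,\sup_{Q,\bn}\mathcal I+R^{-M},\qquad\mathcal I=\frac1\sigma\int_\sigma^{4\sigma}\Big(\frac{\cN(\tau)}V\Big)^{1/2}d\tau .
\end{equation}

\begin{lemma}\label{lem:plate}
Let $Q$ be symmetric with $I\le Q\le M_2I$, let $|\bn|=1$, and let $0<\sigma\le1$ and $2/\sigma\le w\le L$.
\begin{enumerate}
\item[(a)] If $d\ge4$, then $\mathcal I\lesssim\sigma^{d/2-2}V^{-2/d}\log^2L$.
\item[(b)] If $d\ge5$ and $L=w^2$, then $\mathcal I\lesssim\sigma^{1/20}L^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:plate}.
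\end{proof}

\subsection{Choice of the Plates}

First take $L=(R^2/(\sigma H))^{1/3}$ and $w=\max\{L^2/R,2/\sigma\}$. Then $R^{2/3}\le L\le R$, and \eqref{eq:adm} holds. We have
\[
\frac wRV^{-2/d}=\frac w{RL^2}\Big(\frac Lw\Big)^{2/d}.
\]
If $w=L^2/R$, this is at most $R^{-2+2/(3d)}$. If $w=2/\sigma$, it is at most $w^{1/2}R^{-1}L^{-3/2}\lesssim H^{1/2}R^{-2}$. By \eqref{eq:block} and Lemma~\ref{lem:plate}(a),
\begin{equation}\label{eq:crude}
E_\sigma\lesssim R^{-2}\big(R^{2/(3d)}+H^{1/2}\big)\sigma^{d/2-2}\log^2R .
\end{equation}
There are $O(\log R)$ values of $\sigma$. For $d=4$, the total is $O(R^{-11/6}\log^3R+H/R^2)$, as required.

For $d\ge5$, we use \eqref{eq:crude} only when $\sigma<2R^{-1/3}$. Since $2/15<1/6$, these terms sum to $O(H/R^2)$. For $\sigma\ge2R^{-1/3}$, take $w=R^{1/3}$ and $L=R^{2/3}$. Condition \eqref{eq:adm} holds because $\sigma\varepsilon R\le\sigma H\le1$. Lemma~\ref{lem:plate}(b) gives $E_\sigma\lesssim\sigma^{1/20}R^{-2}$, and these terms sum to $O(R^{-2})$. As $H/R^2\le R^{-2}+\varepsilon/R$, the lemma follows from \eqref{eq:esseen}.\qed

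\section{Proof of Lemma \ref{lem:plate}}\label{app:plate}

Throughout, $\tau\in[\sigma,4\sigma]$. Let $\mu_1\le\dots\le\mu_{2d}$ be the successive minima of $\Z^{2d}$ for the norm $\|\cdot\|_\tau$. We use Minkowski's two theorems \cite{Cassels}, and the standard consequence that $\cN\asymp\prod_i\max\{1,1/\mu_i\}$.

\subsection{Short Vectors}

Let $v\ne0$ be an integer vector with $\|v\|_\tau\le1$. Then $|\xi|\le1/w\le\sigma/2$. This excludes $m=0$, since then $|\xi|\ge\sigma$. Hence $|\tau Qh|\ge1/2$, and
\begin{equation}\label{eq:hlarge}
|h|\gtrsim1/\sigma .
\end{equation}
The $h$-components of the vectors counted by $\cN$ are therefore separated by $c/\sigma$, so $\cN\lesssim V\sigma^d$. Putting $q(\tau)=(V/\cN(\tau))^{1/d}$, we have $1/\sigma\lesssim q(\tau)\le L$. For $q$ a power of two, let $\mathcal E_q=\{\tau:q\le q(\tau)<2q\}$. Then
\begin{equation}\label{eq:levels}
\mathcal I\le\frac1\sigma\sum_{1/\sigma\lesssim q\le L}q^{-d/2}|\mathcal E_q| .
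\end{equation}

The symplectic form $\omega(v,v')=h\cdot m'-h'\cdot m$ takes integer values on $\Z^{2d}$. With $\xi'=\tau'Qh'-m'$, it satisfies
\begin{equation}\label{eq:omega}
\omega(v,v')=(\tau'-\tau)\,h\cdot Qh'+h'\cdot\xi-h\cdot\xi',\qquad|h'\cdot\xi-h\cdot\xi'|\le\|v\|_\tau\|v'\|_{\tau'} .
\end{equation}
Taking $\tau'=\tau$, we see that $\omega$ vanishes on the span $U(\tau)$ of the vectors counted by $\cN(\tau)$. Thus $\dim U(\tau)\le d$, and
\begin{equation}\label{eq:count}
\cN\asymp\prod_{i\le d}\max\{1,1/\mu_i\}.
\end{equation}

Next we show that, for every $\mu>0$,
\begin{equation}\label{eq:meas}
|\{\tau:\mu_1\le\mu\}|\lesssim\sigma\mu^2\log(2+\mu L).
\end{equation}
We may assume $\mu\le1/2$. Cover $\R^d$ by $O(1)$ cones, within each of which $h\cdot Qh'\asymp|h||h'|$. For each $\tau$ in the set, choose a nonzero integer vector of norm at most $\mu$. Classify $\tau$ by the cone containing $h$ and by the dyadic size $X$ of $|h|$. By \eqref{eq:hlarge}, $1/\sigma\lesssim X\le\mu L$, so there are $O(\log(2+\mu L))$ classes.

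Let $\tau,\tau'$ lie in one class, with $|\tau-\tau'|\le cX^{-2}$. By \eqref{eq:omega}, $|\omega(v,v')|<1$, so $\omega(v,v')=0$. Using \eqref{eq:omega} again, $|\tau-\tau'|\lesssim\mu^2X^{-2}$. The class therefore has measure $O((1+\sigma X^2)\mu^2X^{-2})=O(\sigma\mu^2)$. This proves \eqref{eq:meas}.

On $\mathcal E_q$, relation \eqref{eq:count} gives $\min\{1,\mu_1\}\lesssim qV^{-1/d}$. By \eqref{eq:meas} and the trivial bound $|\mathcal E_q|\le3\sigma$, we get $|\mathcal E_q|\lesssim\sigma q^2V^{-2/d}\log L$. Part (a) follows from \eqref{eq:levels}.

\subsection{The Case $L=w^2$}

Let $d\ge5$, so that now $V=w^{2d-1}$. We shall prove that
\begin{equation}\label{eq:target}
|\mathcal E_q|\lesssim\sigma L^{-2}q^{12/5}\log(2+q).
\end{equation}
Since $12/5-d/2\le-1/10$, part (b) then follows from \eqref{eq:levels}. Put $\eta=q^{1/5}/(2w)\le1/2$. We split $\mathcal E_q$ according to the size of $\mu_d$.

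If $\mu_d>\eta$, then \eqref{eq:count} gives $Vq^{-d}\lesssim\eta^{-1}\max\{1,1/\mu_1\}^{d-1}$. Hence
\[
\min\{1,\mu_1\}\lesssim q^{(d-1/5)/(d-1)}/L\lesssim q^{6/5}/L .
\]
By \eqref{eq:meas}, this part of $\mathcal E_q$ satisfies \eqref{eq:target}.

Let $\mathcal E'$ be the part where $\mu_d\le\eta$. On it, $U(\tau)$ has dimension $d$, and it is spanned by integer vectors of norm at most $\eta$. We bound $|\mathcal E'|$ in three steps.

\emph{Step 1: counting intervals and subspaces.} Partition $[\sigma,4\sigma]$ into intervals $J$ of length $\asymp1/L$. Suppose $\tau,\tau'\in\mathcal E'$ and $|\tau-\tau'|\le c(\eta L)^{-2}$. Applying \eqref{eq:omega} to the spanning vectors shows that $\omega$ vanishes on $U(\tau)\times U(\tau')$. Each of these subspaces is its own symplectic complement, so they are equal. Thus $U(\tau)$ takes $O(1+\eta^2L)=O(q^{2/5})$ values on $\mathcal E'\cap J$.

Introduce a second norm,
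\[
|v|_\tau^2=|h|^2/w^2+w^2|\xi|^2 .
\]
It changes only by a bounded factor as $\tau$ ranges over $J$. Hence there is a power of two $p=p(J)$ such that the shortest nonzero integer vector in this norm has length $\asymp p/w$ throughout $J$. The second norm is \eqref{eq:norm} with $L$ replaced by $w$, so \eqref{eq:meas} applies to it. It follows that $O(\sigma p^2\log(2+p))$ intervals have a given value of $p$.

\emph{Step 2: comparing the two norms.} Fix $\tau\in\mathcal E'\cap J$, write $U=U(\tau)$, and put
\[
x(\tau)=\max\Big\{\frac1L,\ \sup\big\{|h|/L:\ v\in U,\ h\cdot\bn=0,\ \|v\|_\tau\le1\big\}\Big\}\le1 .
\]
Let $s_1\ge\dots\ge s_d$ be the singular values of the identity map from $(U,\|\cdot\|_\tau)$ to $(U,|\cdot|_\tau)$. With $\tilde h=\bA^{-1}h$ and $\tilde\xi=\bA\xi$, we have $\|v\|_\tau^2=|\tilde h|^2+|\tilde\xi|^2$ and
\[
|v|_\tau^2=(\tilde h\cdot\bn)^2+(\tilde\xi\cdot\bn)^2+w^2|\tilde h_\perp|^2+w^{-2}|\tilde\xi_\perp|^2,
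\]
where $\perp$ denotes the component in $\bn^\perp$. So $s_1\le w$. The min--max principle gives three further bounds:
\begin{itemize}
\item the subspace $h\cdot\bn=0$ has codimension at most $1$ in $U$, so $s_2\lesssim1+wx$;
\item the subspace $h\cdot\bn=\xi\cdot\bn=0$ has codimension at most $2$, so $s_3\lesssim wx+1/w\lesssim wx$;
\item the subspace $h_\perp=0$ has codimension at most $d-1$, so $s_d\le1$.
\end{itemize}
Thus $s_2s_d\lesssim(1+wx)\min\{1,wx\}\lesssim wx$, and $\prod_is_i\lesssim w^{d-1}x^{d-2}$.

Normalize volume on $U$ so that $U\cap\Z^{2d}$ has covolume $1$. By \eqref{eq:count} and Minkowski's second theorem, the unit ball of $\|\cdot\|_\tau$ in $U$ has volume $\asymp\cN$. By Minkowski's first theorem, that of $|\cdot|_\tau$ has volume $O((w/p)^d)$. The ratio of these volumes is $\prod_is_i$. Hence $Vq^{-d}\lesssim\cN\lesssim Vp^{-d}x^{d-2}$. Since $x\le1$ and $d/(d-2)\le5/3$, we conclude that
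\begin{equation}\label{eq:x}
p\lesssim q,\qquad x(\tau)\ge x_0:=c\,(p/q)^{5/3}.
\end{equation}

\emph{Step 3: the measure for one interval and one subspace.} Fix $J$ and $U$. We claim that the set of $\tau\in\mathcal E'\cap J$ with $U(\tau)=U$ has measure $O(1/(x_0L^2))$. If $x_0\le1/L$, this follows from $|J|\asymp1/L$. Otherwise, by \eqref{eq:x}, each such $\tau$ has a real vector $v\in U$ with
\[
|h|=1,\qquad h\cdot\bn=0,\qquad|\xi_\perp|\le1/(x_0L^2).
\]
Take two values $\tau,\tau'$ whose vectors $h,h'$ lie in the same cone. Since $\omega$ vanishes on $U$, the identity in \eqref{eq:omega} gives
\[
|\tau-\tau'|\lesssim|h'\cdot\xi_\perp|+|h\cdot\xi'_\perp|\lesssim1/(x_0L^2).
\]
There are $O(1)$ cones, so the claim follows.

Combining the three steps, and summing over powers of two $p$,
\[
|\mathcal E'|\lesssim\sum_{p\lesssim q}\sigma p^2\log(2+p)\cdot q^{2/5}\cdot L^{-2}(q/p)^{5/3}\lesssim\sigma L^{-2}q^{12/5}\log(2+q).
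\]
This proves \eqref{eq:target}.\qed

\section{Proof of Lemma \ref{lem:tail}}\label{app:tail}

For integers $i\ge0$, put $\pi_i=\E[e^{\Lambda_n/2};\,i\le\Lambda_n<i+1]$. We first show that, for $r=1$,
\begin{equation}\label{eq:bin}
\sum_{i\le t}\pi_i^{3/2}\lesssim(1+t)^{1/4}.
\end{equation}
This is trivial for $n=0$. Otherwise, write $\Lambda(x)$ for the value of the LLR when $N_1=x$. Stirling's formula gives $\Pr\{N_1=x\}e^{\Lambda(x)/2}\lesssim(1+\min\{x,n-x\})^{-1/2}$. By symmetry between the letters, it suffices to treat $x\le n/2$, on one of the two intervals where $\Lambda$ is monotone.

We have $|\Lambda'(x)|\ge2|\log(x/\lambda_1)|$. If $|\Lambda'(x)|\le1$, then $|x-\lambda_1|\lesssim x|\Lambda'(x)|$, and convexity gives $\Lambda(x)\lesssim x\Lambda'(x)^2$. In all cases, therefore, $1/|\Lambda'|\lesssim1+\sqrt{x/\Lambda}$. Let $x_i$ be the least integer under consideration with $i\le\Lambda(x_i)<i+1$, if there is one. Comparing the sum with an integral and changing variables, the contribution to $\pi_i$ is
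\[
O\Big((1+x_i)^{-1/2}+\int_i^{i+1}s^{-1/2}ds\Big).
\]
The $x_i$ are distinct nonnegative integers, so \eqref{eq:bin} follows.

By H\"older's inequality, $\sum_{i\le t}\pi_i\lesssim(1+t)^{1/2}$ when $r=1$. By Lemma~\ref{lem:chain}, a general LLR is a sum of $r$ nonnegative terms, each of which is conditionally a two-letter LLR. Hence
\begin{equation}\label{eq:cum}
\E[e^{\Lambda_n/2};\,\Lambda_n\le t]\lesssim(1+t)^{r/2}\qquad(r\le50).
\end{equation}
Summing $e^{-i/2}\pi_i$ over $i\ge\lfloor a\rfloor$ proves (a).

Now let $5\le r\le9$, and merge three disjoint pairs of letters. Then $\Lambda_n$ is the sum of an LLR with $r-3$ degrees of freedom and three conditionally independent two-letter LLRs. Young's inequality bounds the supremum of a convolution of three sequences by the product of their $\ell^{3/2}$ norms. We apply it with \eqref{eq:bin} to the three pairs, and apply \eqref{eq:cum} to the merged model. This gives
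\[
\pi_i\lesssim(1+i)^{3/6}(1+i)^{(r-3)/2}=(1+i)^{r/2-1}.
\]
It follows that $\Pr\{\Lambda_n>a\}\le C\bar F(r,a)$ for all $a\ge0$. Log-concavity gives $\bar F(r,a+C')\le\bar F(r,a)\bar F(r,C')$. Hence $\Lambda_n\preceq W_r+C'$ for a large $C'$. For $r\ge10$, use Lemma~\ref{lem:chain} to split off five degrees of freedom at a time, and add the conditional bounds. This proves (b).\qed

\section{Proof of Lemma \ref{lem:bounded}}\label{app:bounded}

We may assume that $B$ is small. Write $\gamma=\gamma_r$ and $\lambda=\min_j\lambda_j\asymp1/B$, and label the letters so that $\lambda_k$ is the largest. Let $T=c_1/B$ for a small constant $c_1$. Regard the LLR as a convex function $\Lambda(x)$ of $(x_1,\dots,x_r)$, with $x_k=n-\sum_{j\le r}x_j$.

On $\{\Lambda\le T\}$, we have $|x_j/\lambda_j-1|\le1/2$ for all $j$. There, Stirling's formula gives
\[
\Pr\{N=x\}=(1+O(B))\,p(x)\,e^{-\Lambda(x)/2},\qquad p(x)=(2\pi)^{-r/2}\Big(\frac n{x_1\cdots x_k}\Big)^{1/2}.
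\]
Let $p_0$ be the value of $p$ at $(\lambda_1,\dots,\lambda_r)$. For $t\le T$, we compare
\[
\cV(t)=\E[e^{\Lambda_n/2};\,\Lambda_n\le t]\qquad\text{and}\qquad\cV_0(t)=\int_{\Lambda(x)\le t}p(x)\,dx .
\]

\emph{Rescaling.} Put $R=\sqrt{t\lambda}$, $\varepsilon=\sqrt{t/\lambda}$, $\beta_j=\sqrt{\lambda/\lambda_j}\le1$ and $q_j=\lceil1/\beta_j\rceil$. Substitute $x_j=\lambda_j+q_jRu_j$ for $j\le r$, and define the linear forms
\[
\zeta_j=q_j\beta_ju_j\quad(j\le r),\qquad\zeta_k=-\sum_{j\le r}\sqrt{\lambda_j/\lambda_k}\,\zeta_j .
\]
Their coefficients are bounded, $q_j\beta_j\in[1,2]$, and $x_j/\lambda_j-1=\varepsilon\beta_j\zeta_j$ for all $j$. Writing $\ell(z)=z^2\ell_0(z)$, we have
\[
\frac{\Lambda(x)}t=\psi_\varepsilon(u):=\sum_{j=1}^k\zeta_j^2\,\ell_0(\varepsilon\beta_j\zeta_j),\qquad
\frac{p(x)}{p_0}=g_\varepsilon(u):=\prod_{j=1}^k(1+\varepsilon\beta_j\zeta_j)^{-1/2}.
\]
For small $c_1$, these functions satisfy the hypotheses of Lemma~\ref{lem:lattice} with absolute constants. By convexity, the whole set $\{\Lambda\le t\}$ lies in $\{|u|<2\}$. Also, $p_1:=p_0\lambda^{r/2}\prod_{j\le r}q_j\asymp1$, because $\lambda_k\asymp n$.

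\emph{The continuous term.} We have $\cV_0(t)=t^{r/2}\mathcal J(\varepsilon)$, where $\mathcal J(\varepsilon)=p_1\int_{\psi_\varepsilon\le1}g_\varepsilon$. By the implicit function theorem in polar coordinates, $\mathcal J$ is smooth near $0$, with uniformly bounded derivatives. It is even, by the substitution $u\mapsto-u$. So $\mathcal J(\varepsilon)-\mathcal J(0)$ and $\varepsilon\mathcal J'(\varepsilon)$ are $O(\varepsilon^2)=O(Bt)$. The quadratic form $\sum_j(x_j-\lambda_j)^2/\lambda_j$ has determinant $n/\prod_j\lambda_j$, so $\mathcal J(0)$ is $(2\pi)^{-r/2}$ times the volume of the unit ball. Hence
\begin{equation}\label{eq:V0}
e^{-t/2}\,\cV_0'(t)=f_r(t)\,(1+O(Bt)).
\end{equation}

\emph{The lattice term.} Split the integer points $x$ into classes according to the residues of $x_j$ modulo $q_j$, $j\le r$. In each class, $y=Ru$ ranges over a translate of $\Z^r$. For $t\ge B$, we have $R\ge1$, $R^{-2}\le B/t$ and $\varepsilon/R\le B$. Applying Lemma~\ref{lem:lattice} to each class and adding,
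\begin{equation}\label{eq:V}
|\cV(t)-\cV_0(t)|\lesssim t^{r/2-1}\eta(t),\qquad\eta(t):=Bt+B^{1-\gamma}t^\gamma\qquad(B\le t\le T).
\end{equation}
The right side is nondecreasing in $t$. For $t<B$, monotonicity shows that $\cV(t)$ and $\cV_0(t)$ are $O(B^{r/2})$.

\emph{Integration.} We claim that
\begin{equation}\label{eq:local}
|P_n^*(a)-F(r,a)|\lesssim\eta(a)f_r(a)\qquad(B\le a\le T/2).
\end{equation}
For $a\le1$, write $P_n^*(a)=\int_{[0,a]}e^{-t/2}d\cV(t)$. Use \eqref{eq:V0} for the part coming from $\cV_0$. For the rest, integrate by parts and use \eqref{eq:V}. For $a>1$, argue in the same way with $\Pr\{a<\Lambda_n\le T\}=\int_{(a,T]}e^{-t/2}d\cV(t)$. By Lemma~\ref{lem:tail}(a), the two tails beyond $T$ are $O(T^{r/2}e^{-T/2})=O(Bf_r(a))$. This proves \eqref{eq:local}.

The right side of \eqref{eq:local} is $O(B^{1-\gamma})$, and so are $F(r,B)$ and $\bar F(r,T/2)$. By monotonicity, $d_K\lesssim B^{1-\gamma}$.

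Finally, $f_r(t)\asymp f_r(a)$ when $|t-a|\le\min\{a/2,1\}$. So \eqref{eq:local} gives \eqref{eq:main} with shift $C_2\eta(a)$, provided that this shift is at most $\min\{a/2,1\}$. That is the case when $a\ge C_3B$ and $B(1+a)\le c$, for a large $C_3$ and a small $c$. For $a<C_3B$, the left inequality is trivial once $\Delta\ge C_3B$. The right inequality then follows from $P_n^*(a)\le P_n^*(C_3B)\le F(r,CB)$.\qed

\begin{thebibliography}{99}\small
\bibitem{Agrawal} R. Agrawal, Finite-sample concentration of the multinomial in relative entropy, \emph{IEEE Trans. Inform. Theory} 66 (2020).
\bibitem{AR} A. Anastasiou and G. Reinert, Bounds for the asymptotic distribution of the likelihood ratio, \emph{Ann. Appl. Probab.} 30 (2020).
\bibitem{AZU} Zh. Assylbekov, V. Zubov and V. Ulyanov, On approximating some statistics of goodness-of-fit tests in the case of three-dimensional discrete data, \emph{Siberian Math. J.} 52 (2011).
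\bibitem{BGHM} P. Buterus, F. G\"otze, T. Hille and G. Margulis, Distribution of values of quadratic forms at integral points, \emph{Invent. Math.} 227 (2022).
\bibitem{Cassels} J. W. S. Cassels, \emph{An Introduction to the Geometry of Numbers}, Springer, 1959.
\bibitem{CPZ} H. Chardon, R. Pathak and N. Zhivotovskiy, Beyond modern asymptotics for log-likelihood ratios in logistic regression, arXiv:2608.02507.
\bibitem{FLS} X. Fang, S.-H. Liu and Q.-M. Shao, Cram\'er-type moderate deviation for quadratic forms with a fast rate, arXiv:2111.00679.
\bibitem{Gaunt} R. E. Gaunt, Bounds for the chi-square approximation of the power divergence family of statistics, arXiv:2107.00535.
\bibitem{Gotze} F. G\"otze, Lattice point problems and values of quadratic forms, \emph{Invent. Math.} 157 (2004).
\bibitem{GU} F. G\"otze and V. Ulyanov, Asymptotic distribution of $\chi^2$-type statistics, preprint, Universit\"at Bielefeld, 2003.
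\bibitem{HT} P. Harremo\"es and G. Tusn\'ady, Information divergence is more $\chi^2$-distributed than the $\chi^2$-statistics, arXiv:1202.1125.
\bibitem{Herz} C. S. Herz, Fourier transforms related to convex sets, \emph{Ann. of Math.} 75 (1962).
\bibitem{Hlawka} E. Hlawka, \"Uber Integrale auf konvexen K\"orpern I, \emph{Monatsh. Math.} 54 (1950).
\bibitem{IM} H. Iwaniec and C. J. Mozzochi, On the divisor and circle problems, \emph{J. Number Theory} 29 (1988).
\bibitem{Kallenberg} W. C. M. Kallenberg, On moderate and large deviations in multinomial distributions, \emph{Ann. Statist.} 13 (1985).
\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady, An approximation of partial sums of independent RV's, and the sample DF. I, \emph{Z. Wahrsch. Verw. Gebiete} 32 (1975).
\bibitem{Mirakhmedov} S. M. Mirakhmedov, The probabilities of large deviations for a certain class of statistics associated with multinomial distribution, \emph{ESAIM Probab. Stat.} 24 (2020).
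\bibitem{MBS} S. Molavipour, G. Bassi and M. Skoglund, Non-asymptotic behavior of the maximum likelihood estimate of a discrete distribution, arXiv:1808.05771.
\bibitem{Morris} C. Morris, Central limit theorems for multinomial sums, \emph{Ann. Statist.} 3 (1975).
\bibitem{Portnoy} S. Portnoy, Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity, \emph{Ann. Statist.} 16 (1988).
\bibitem{PU} N. Puchkin and V. Ulyanov, Inference via randomized test statistics, arXiv:2112.06583.
\bibitem{SF} M. Siotani and Y. Fujikoshi, Asymptotic approximations for the distributions of multinomial goodness-of-fit statistics, \emph{Hiroshima Math. J.} 14 (1984).
\bibitem{Stein} E. M. Stein, \emph{Harmonic Analysis}, Princeton University Press, 1993.
\bibitem{UZ} V. Ulyanov and V. Zubov, Refinement on the convergence of one family of goodness-of-fit statistics to chi-squared distribution, \emph{Hiroshima Math. J.} 39 (2009).
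\bibitem{Watson} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge University Press, 1944.
\bibitem{Wilks} S. S. Wilks, The large-sample distribution of the likelihood ratio for testing composite hypotheses, \emph{Ann. Math. Statist.} 9 (1938).
\bibitem{Williams} D. A. Williams, Improved likelihood ratio tests for complete contingency tables, \emph{Biometrika} 63 (1976).
\bibitem{Yarnold} J. K. Yarnold, Asymptotic approximations for the probability that a sum of lattice random vectors lies in a convex set, \emph{Ann. Math. Statist.} 43 (1972).
\bibitem{ZS} A. M. Zubkov and A. A. Serov, A complete proof of universal inequalities for the distribution function of the binomial law, \emph{Theory Probab. Appl.} 57 (2013).
\end{thebibliography}

\end{document}
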